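# Limits of the Facility-Location LP for Stochastic Steiner Forest

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the *stochastic Steiner forest* problem, we buy some edges today, see a random set of source-sink pairs tomorrow, and complete the network at a uniformly inflated price. The constant-factor algorithm of Gupta and Kumar passes to a connected facility location problem, losing a factor of 2, and then rounds a linear program for that problem. How much of the loss is necessary?

We show that the worst-case ratio of this LP's value to the stochastic optimum is exactly $1+1/\sqrt2$. It is exactly $\mathrm e/(\mathrm e-1)$ for multicommodity rent-or-buy, and exactly $4/3$ when all pairs share a sink. For rent-or-buy, $\mathrm e/(\mathrm e-1)$ is also the exact loss of the integral reduction. In the other direction, we give instances whose optimum is $11/5-o(1)$ times the LP value. Hence no analysis that bounds the rounding and the reduction separately can certify a ratio of $3.75$.

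**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]

**Keywords:** Stochastic Network Design, Lower Bounds, Integrality Gaps

## 1. INTRODUCTION

A network built in two stages can be badly fragmented: a single route may switch many times between edges bought early and edges added late. A standard remedy is to consider only solutions in which each route enters the early network once. This restriction is known to cost at most a factor of 2, and it is the starting point of several LP-based algorithms. In this paper we ask what it really costs.

We work with the *Stochastic Steiner Forest* problem. We are given a graph with edge costs $c_e$, an inflation factor $\lambda\ge1$, and a distribution $\pi$ over *groups* $D_1,\dots,D_m$ of source-sink pairs. On Monday we *buy* a set $E_0$ of edges. On Tuesday a group $D_k$ is drawn, and we *rent* a set $E_k$ such that $E_0\cup E_k$ connects its pairs. Writing $w_k=\lambda\pi(D_k)$, the cost is

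$$c(E_0)+\sum_k w_k\,c(E_k). \tag{1.1}$$

Let $\mathsf{OPT}$ be its minimum. Gupta and Kumar [8] reduce this problem to *group multicommodity connected facility location*. Let $\mathsf{CFL}$ be the optimum of that problem, and $\mathsf{LP}$ the value of their relaxation of it. Their proof has two halves: $\mathsf{LP}\le\mathsf{CFL}\le2\,\mathsf{OPT}$, and a rounding algorithm of cost $O(\mathsf{LP})$. Our main result gives the best possible comparison of $\mathsf{LP}$ with $\mathsf{OPT}$ in the first half.

**Theorem 1.1** *The supremum of $\mathsf{LP}/\mathsf{OPT}$ equals*

*(i) $1+1/\sqrt2\approx1.707$ over all instances;*

*(ii) $\mathrm e/(\mathrm e-1)\approx1.582$ when every group is a single pair (rent-or-buy);*

*(iii) $4/3$ when all pairs of all groups share a sink (stochastic Steiner tree).*

*The lower bounds hold on series-parallel graphs, and in case (ii) on paths.*

These lower bounds carry over to $\mathsf{CFL}$. In the two special cases we also improve the integral upper bound.

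**Theorem 1.2** *The supremum of $\mathsf{CFL}/\mathsf{OPT}$ equals $\mathrm e/(\mathrm e-1)$ for rent-or-buy, and lies in $[4/3,\,1.48]$ for instances with a common sink.*

For general groups we do not determine the integral constant; it lies in $[1+1/\sqrt2,\,2]$.

One might hope to remove the loss by allowing a route to enter the bought network several times. Call a solution *$q$-alternating* if each pair of each group $D_k$ is joined by a simple path in $E_0\cup E_k$ whose edges outside $E_k$ form at most $q$ subpaths. Our examples defeat every fixed $q$.

**Theorem 1.3** *For every fixed $q$, the three lower bounds of Theorem 1.1 hold with $\mathsf{LP}$ replaced by the cost of the best $q$-alternating solution.*

Finally, we turn to the rounding. The cut relaxation of deterministic Steiner forest has integrality gap 2 [1, 5]. This bound does not survive the passage to two stages.

**Theorem 1.4** *There are instances with a common sink for which $\mathsf{OPT}/\mathsf{LP}\ge11/5-o(1)$. The standard cut relaxation of the stochastic problem has integrality gap at least $7/3$, also with a common sink.*

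Consequently, if an algorithm costs at most $\alpha\,\mathsf{LP}$ on all instances, and $\mathsf{LP}\le\beta\,\mathsf{OPT}$ on all instances, then

$$\alpha\beta\ge\tfrac{11}{5}\left(1+\tfrac1{\sqrt2}\right)>3.75 .$$

All these bounds are unconditional. They limit particular formulations, and are not hardness-of-approximation results.

The examples for Theorem 1.1 resemble a Cantor set. The optimum buys many short edges, and the same edges serve demands at many different scales. A facility location solution must pay again at every scale, either to join these edges or to rent them. For the matching upper bound in the general case, we use a Gomory–Hu tree of the optimum's edge loads to decide where each group should attach to the bought network.

### 1.1 Related Work

The closest results are three reductions that each lose a factor of 2. They are due to Kumar, Gupta and Roughgarden [14] for rent-or-buy, to Gupta, Ravi and Sinha [11] for a common sink, and to Gupta and Kumar [8, Theorem 2.1] for general groups. The approach of [11] has been reused for other objectives; see, e.g., [12]. We are not aware of earlier improvements to these factors, or of earlier tight examples. Theorem 1.3 contrasts with the theorem of Borchers and Du [2] for Steiner trees, where the loss from bounding the size of full components vanishes as the bound grows.

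Sampling algorithms avoid the facility location LP, so our barrier does not apply to them. They give constant factors for stochastic Steiner tree [10], rent-or-buy [3], and stochastic Steiner forest [9]. Grandoni and Rothvoß [7] give algorithms for multicommodity connected facility location, and a hardness factor of $1.278$ for single-sink rent-or-buy. Zey [15] compares LP formulations of stochastic Steiner tree. Könemann et al. [13] show a gap of $9/4$ for the related prize-collecting Steiner forest LP.

Our upper bounds borrow three ideas. Growing one bought component at a time comes from the proof of [8, Theorem 2.1]. Choosing a threshold uniformly from an interval follows Goemans's analysis of prize-collecting problems [4]. Buying a random sample of scenarios comes from [10].

## 2. NOTATION AND PRELIMINARIES

We call $w_k$ the *weight* of $D_k$. Any positive weights with sum at least 1 arise from some $\lambda$ and $\pi$. Rational weights can be made equal, as in [8], by repeating groups; this changes none of the optimal values. For a given solution, $B$ and $R$ denote the two terms of (1.1). The endpoints of each pair are distinct.

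A *demand* is a vertex that occurs in a group, counted once for each group in which it occurs. A facility location solution buys a forest $F$ and assigns each demand to a vertex, its *facility*. The facilities of the two ends of a pair must be equal or connected in $F$. For each group $D_k$ and facility $i$, the solution rents a tree joining $i$ to the demands of $D_k$ assigned to it, at $w_k$ times its length. The minimum total cost is $\mathsf{CFL}$.

Write $x_j(U)=\sum_{i\in U}x_{ij}$. The relaxation of [8] is the following program in nonnegative variables:

$$\min\ \sum_e c_ez_e+\sum_k w_k\sum_{i,e}c_ef^{k,i}_e$$

$$\sum_i x_{ij}=1\quad\text{for each demand } j, \tag{2.2}$$

$$f^{k,i}(\delta(U))\ge x_{ij}\quad\text{for each demand $j$ of $D_k$ and each $U$ separating $i$ from $j$}, \tag{2.3}$$

$$z(\delta(U))\ge|x_s(U)-x_t(U)|\quad\text{for each pair $(s,t)$ and each } U. \tag{2.4}$$

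We put $f^k=\sum_if^{k,i}$, $c(z)=\sum_ec_ez_e$, and $a_+=\max\{a,0\}$.

## 3. THE EXAMPLES

### 3.1 High-Level Idea

Consider a long route made of short stretches separated by gaps. The optimum can buy the stretches and rent the gaps. A facility location solution cannot use many bought stretches unless it also buys the gaps between them. We choose the weights so that buying these gaps and renting the stretches both cost about $\varepsilon$. We then treat the whole route as one stretch and repeat. After $J$ rounds the extra cost is $J\varepsilon$, while the optimum pays only about $(J\varepsilon)^2/2$ in rent.

### 3.2 The Graphs

Fix integers $J\ge1$ and $n\ge3$, and a rational $\varepsilon>0$. We build the graph from left to right.

- A *level-0 block* is one edge of length $n^{-J}$, called a *piece*.
- For $1\le j\le J$, put $\ell_j=n^{j-1-J}$. A *level-$j$ segment* is a level-$(j-1)$ block followed by a *level-$j$ gap* of length $\varepsilon\ell_j$.
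- A *level-$j$ block* consists of $n$ level-$j$ segments in series.

The graph is a level-$J$ block. In the *thin* graph, each gap is a single edge. In the *thick* graph, a gap of length $\gamma$ consists of $n$ internally disjoint parallel paths, called *lanes* and numbered $1,\dots,n$. Each lane has $n$ edges of length $\gamma/n$.

The pieces have total length 1, and there are $1/\ell_j$ segments of level $j$. By induction, each such segment contains pieces of total length $\ell_j$ and gaps of total length $j\varepsilon\ell_j$.

A *layer* is a piece, a thin gap, or the set consisting of the $l$-th edges of all lanes of a thick gap. Every layer is the cut $\delta(U)$ of the set $U$ of vertices to its left, and these sets are nested.

### 3.3 The Groups

A *level-0 group* consists of the pair of ends of one piece.

Let $Q$ be a block of level $j\ge1$ in the thick graph, and let $h\le n$. The *level-$j$ group* $D(Q,h)$ pairs the left end of $Q$ with its right end. It also pairs the left end with every interior vertex of lane $h$ of every gap in $Q$.

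- **Instance $\mathcal A$ (general).** Take the thick graph. Give each level-0 group weight 1, and each $D(Q,h)$ weight $\varepsilon/n$.
- **Instance $\mathcal B$ (rent-or-buy).** Take the thin graph. Give each level-0 group weight 1. For each block of level $j\ge1$, add a level-$j$ group consisting of the pair of its ends, with weight $\varepsilon/(1+j\varepsilon)$.
- **Instance $\mathcal C$ (common sink).** Take the thick graph with $J=\varepsilon=1$. Use only the $n$ groups $D(Q,h)$, each with weight $2/n$.

The *reference solution* buys all pieces. Each group rents the gaps in its block, using its own lane in the thick graph. Thus $B=1$, and the rental costs are

$$R_{\mathcal A}=\varepsilon^2\,\frac{J(J+1)}2,\qquad R_{\mathcal B}=J\varepsilon-\sum_{j=1}^J\frac{\varepsilon}{1+j\varepsilon},\qquad R_{\mathcal C}=2. \tag{3.5}$$

## 4. ANALYSIS OF THE EXAMPLES

Fix an optimal LP solution. For a segment $\sigma$, let $\mu(\sigma)$ be the minimum of $z(A)$ over its layers $A$. Let $\mu_j$ be the average of $\mu(\sigma)$ over the level-$j$ segments. We prove two bounds on the rental cost, and then add the buying cost.

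### 4.1 Rental Cost I: The Long Pairs

**Lemma 4.1** *Let $D_k$ be a group of level $j\ge1$, with block $Q$. There are numbers $\eta_\sigma\ge0$, one for each level-$j$ segment $\sigma$ of $Q$, such that $\sum_\sigma\eta_\sigma\le2$ and every layer $A$ of $\sigma$ satisfies*

$$f^k(A)\ge1-\mu(\sigma)-\eta_\sigma .$$

PROOF. Let $s$ and $t$ be the left and right ends of $Q$. For a layer $A$ of $Q$ with left side $U$, put $g(A)=x_s(U)-x_t(U)$. Apply (2.3) to $s$ for the facilities outside $U$, and to $t$ for those inside $U$. Together with (2.4), this gives

$$f^k(A)\ge1-g(A),\qquad z(A)\ge g(A). \tag{4.6}$$

Both $x_s(U)$ and $x_t(U)$ lie in $[0,1]$ and are nondecreasing as $A$ moves right. So $g$ has total variation at most 2. Let $\eta_\sigma$ be the difference between the largest and smallest values of $g$ on $\sigma$. Then $\sum_\sigma\eta_\sigma\le2$. Comparing a layer $A$ of $\sigma$ with the layer that attains $\mu(\sigma)$ gives $g(A)\le\mu(\sigma)+\eta_\sigma$. □

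The proof of (4.6) also applies to level-0 groups, where it gives $z_e+f^k_e\ge1$. Hence in $\mathcal A$ and $\mathcal B$, the buying cost of the pieces and the rent of the level-0 groups sum to at least 1.

### 4.2 Rental Cost II: The Lanes

The next lemma shows that a group pays for its lane even if other lanes have been bought.

**Lemma 4.2** *Let $D_k=D(Q,h)$. Let $\Gamma$ be a gap of length $\gamma$ in $Q$, and let $P$ be its lane $h$. Then*

$$\sum_{e\in\Gamma}c_ef^k_e\ \ge\ \Big(1-\frac2n\Big)\gamma-2\sum_{e\in P}c_ez_e .$$

PROOF. Let $u_1,\dots,u_{n-1}$ be the interior vertices of $P$. Give position $l$ to the $l$-th interior vertex of each lane of $\Gamma$. Give all other vertices position $0$ or $n$, according to their side of $\Gamma$. Layer $l$ of $\Gamma$ then joins positions $l-1$ and $l$.

Fix a facility $i$, at position $a$. For each $u_l\ne i$, choose a cut separating $u_l$ from $i$:

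- if $l<a$, take layer $l+1$;
- if $l>a$, take layer $l$;
- if $l=a$, then $i$ lies on another lane, and we take the first and last edges of $P$.

These cuts are edge-disjoint. Indeed, the chosen layers are distinct, and when the third case occurs they lie among layers $2,\dots,n-1$. By (2.3), we get $f^{k,i}(\Gamma)\ge\sum_{l:\,u_l\ne i}x_{iu_l}$. Summing over $i$ gives

$$f^k(\Gamma)\ge\sum_{l=1}^{n-1}(1-x_{u_lu_l}).$$

Let $s$ be the left end of $Q$. Constraint (2.4) for the pair $(s,u_l)$ and the set $\{u_l\}$ gives $x_{u_lu_l}\le z(\delta(u_l))+x_{u_ls}$. Since $\sum_lx_{u_ls}\le1$, we obtain $f^k(\Gamma)\ge n-2-2z(P)$. Multiply by the common edge length $\gamma/n$. □

### 4.3 Adding the Buying Cost

We now prove the lower bounds of Theorem 1.1. Each layer in the final gap of a level-$j$ segment $\sigma$ has $z$-value at least $\mu(\sigma)$. So the buying cost of the level-$j$ gaps is at least $\varepsilon\mu_j$.

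For $\mathcal A$ and $\mathcal B$, fix a rational $Y>0$ and put $\varepsilon=Y/J$. We let $n\to\infty$ and then $J\to\infty$.

**Instance $\mathcal A$.** Sum Lemma 4.1 over the pieces, the blocks and the lanes. The level-$j$ groups pay rent at least $\varepsilon(1-\mu_j-2/n)$ on the pieces. Adding the buying cost of the level-$j$ gaps gives at least $\varepsilon(1-2/n)$ for each $j$.

Each lane belongs to at most one group per level, and so to groups of total weight at most $Y/n$. By Lemma 4.2, the groups of positive level pay at least $(1-2/n)R_{\mathcal A}-(2Y/n)c(z)$ on the gaps.

These parts of the objective are disjoint from one another and from the level-0 contribution. Since $c(z)\le\mathsf{LP}$,

$$(1+2Y/n)\,\mathsf{LP}\ \ge\ 1+(1-2/n)(Y+R_{\mathcal A}).$$

By (3.5), $R_{\mathcal A}\to Y^2/2$. Therefore

$$\frac{\mathsf{LP}}{\mathsf{OPT}}\ \ge\ \frac{1+Y+Y^2/2}{1+Y^2/2}-o(1).$$

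The fraction on the right tends to $1+1/\sqrt2$ as $Y\to\sqrt2$.

**Instance $\mathcal B$.** A level-$j$ segment has length $(1+j\varepsilon)\ell_j$. Apply Lemma 4.1 to all its edges. The factor $1+j\varepsilon$ cancels against the weight, so the level-$j$ groups pay at least $\varepsilon(1-\mu_j-2/n)$. Adding the buying cost of the gaps and the level-0 contribution gives $\mathsf{LP}\ge1+(1-2/n)Y$. Since $R_{\mathcal B}\to Y-\ln(1+Y)$,

$$\frac{\mathsf{LP}}{\mathsf{OPT}}\ \ge\ \frac{1+Y}{1+Y-\ln(1+Y)}-o(1).$$

The fraction on the right tends to $\mathrm e/(\mathrm e-1)$ as $Y\to\mathrm e-1$.

**Instance $\mathcal C$.** The buying cost of the pieces and gaps together is at least $2\mu_1$. The rent on the pieces is at least $2(1-\mu_1-2/n)$. The rent on the gaps is at least $2(1-2/n)-(4/n)c(z)$. Hence $\mathsf{LP}\ge4-o(1)$, while $\mathsf{OPT}\le3$. □

### 4.4 Allowing More Alternations

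**Proof of Theorem 1.3.** Given a $q$-alternating solution, let $z$ and $f^k$ be the indicator vectors of $E_0$ and $E_k$.

The simple path between the ends of a block crosses each of its layers exactly once. Put $g(A)=1$ if the path's edge in layer $A$ lies outside $E_k$, and $g(A)=0$ otherwise. Then (4.6) holds, and $g$ has total variation at most $2q$. So Lemma 4.1 holds with $2q$ in place of 2.

Lemma 4.2 also holds. At most one edge of the group's lane can be missing from $E_0\cup E_k$, since otherwise some interior vertex is cut off.

The calculations of Section 4.3 now apply, with error terms $2q/n$ that vanish as $n\to\infty$. □

## 5. MATCHING UPPER BOUNDS

Fix a solution with costs $B$ and $R$. For each $k$, take a minimal forest in $E_0\cup E_k$ that connects $D_k$. Let $\mathcal T$ be the collection of all nontrivial trees of these forests. Each tree $T$ inherits the weight $w_T$ of its group.

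The *load* of an edge is $W_e=\sum_{T\ni e}w_T$. Note that

$$R\ge\sum_{e\notin E_0}c_eW_e,\qquad B+R\ge\sum_ec_e\min\{1,W_e\}. \tag{5.7}$$

Let $\nu(u,v)$ be the value of a minimum $u$–$v$ cut under the capacities $W$, with $\nu(v,v)=\infty$.

### 5.1 Building an LP Solution

**Lemma 5.1** *Let $p>0$, and suppose $z_e\ge\min\{1,pW_e\}$ for all $e$. For each $T\in\mathcal T$, choose any vertex $o_T$ of the graph. Put $\nu_T(uv)=\min\{\nu(u,o_T),\nu(v,o_T)\}$. Then*

$$\mathsf{LP}\le c(z)+\sum_{T}w_T\sum_{e\in T}c_e\big(1-p\,\nu_T(e)\big)_+ .$$

PROOF. Pick $\theta$ uniformly from $(0,1]$. Call a vertex $v$ of $T$ *marked* if $p\,\nu(v,o_T)\ge\theta$.

If $T$ has no marked vertex, assign all its demands to one vertex of $T$, and rent $T$. Otherwise, delete edges to split $T$ into subtrees with exactly one marked vertex each. Assign the demands in each subtree to its marked vertex, and rent that subtree.

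Let $x$ and $f$ be the expected indicators of these assignments and rentals. Constraints (2.2) and (2.3) hold for each $\theta$, and hence in expectation. An edge with two marked ends is not rented. So $T$ rents $e$ with probability at most $(1-p\,\nu_T(e))_+$.

It remains to check (2.4) for a pair $(s,t)$ in $T$ and a set $U$. Suppose $U$ separates the facilities of $s$ and $t$. Then both are marked, and $U$ separates one of them from $o_T$. Hence

$$\theta\le\min\{1,pW(\delta(U))\}\le z(\delta(U)).$$

This event has probability at most $z(\delta(U))$, and its probability is at least $|x_s(U)-x_t(U)|$. □

### 5.2 General Groups

We use the theorem of Gomory and Hu [6]. It gives a tree on the vertex set with two properties. First, each tree edge is labeled with the capacity $W(\delta(U))$ of the cut obtained by deleting it. Second, for $u\ne v$, the value $\nu(u,v)$ is the smallest label on the tree path from $u$ to $v$.

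Root this tree arbitrarily. Let $o_T$ be the lowest common ancestor of the vertices of $T$. This vertex need not belong to $T$.

**Claim 5.2** *For each edge $e$ and each $\tau\ge0$, the trees $T\ni e$ with $\nu_T(e)\le\tau$ have total weight at most $\tau$.*

PROOF. Let $e=uv$. If $\tau\ge W_e$, there is nothing to prove. Otherwise $\nu(u,v)\ge W_e>\tau$. Since $\nu(v,o_T)\ge\min\{\nu(v,u),\nu(u,o_T)\}$, every tree under consideration has $\nu(u,o_T)\le\tau$.

Assume there is such a tree. Walk from $u$ toward the root of the Gomory–Hu tree, and stop at the first edge with label at most $\tau$. Let $U$ be the set of vertices below this edge. The set $U$ does not depend on $T$.

For each tree $T$ under consideration, $o_T$ is an ancestor of $u$ lying above this edge. Thus $T$ contains $u\in U$. It also has a vertex outside $U$, since otherwise $o_T$ would lie in $U$. So $T$ contributes at least $w_T$ to $W(\delta(U))$, which is at most $\tau$. □

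**Theorem 5.3** *Every solution with buying cost $B$ and rental cost $R$ satisfies*

$$\mathsf{LP}\le B+R+\sqrt{2BR}.$$

PROOF. Apply Lemma 5.1 with $z_e=1$ on $E_0$ and $z_e=pW_e$ elsewhere. By (5.7), the edges outside $E_0$ contribute at most $(1+p)R$.

For $e\in E_0$, Claim 5.2 gives

$$\sum_{T\ni e}w_T(1-p\,\nu_T(e))_+
=p\int_0^{1/p}\sum_{T\ni e:\ \nu_T(e)\le\tau}w_T\,d\tau
\le p\int_0^{1/p}\tau\,d\tau=\frac1{2p}.$$

Hence $\mathsf{LP}\le B+R+B/(2p)+pR$. Take the infimum over $p>0$. □

Since $\sqrt{2BR}\le(B+R)/\sqrt2$, this completes Theorem 1.1(i). Moreover, instance $\mathcal A$ has $B=1$, $R\to Y^2/2$ and $\mathsf{LP}\ge1+R+Y-o(1)$. So Theorem 5.3 is tight for every positive ratio $R/B$.

### 5.3 A Common Sink

Suppose all pairs contain the vertex $r$. Each group then has one tree, and that tree contains $r$. Choose $o_T=r$. Every tree containing $e$ joins both ends of $e$ to $r$, so $\nu_T(e)\ge W_e$.

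Apply Lemma 5.1 with $p=1/3$ and $z_e=\min\{1,W_e/3\}$. An edge of load $W\ge3$ contributes $c_e$. An edge of load $W<3$ contributes at most

$$c_e\Big(\frac W3+W\Big(1-\frac W3\Big)\Big)=c_e\,\frac{W(4-W)}3\le\frac43\,c_e\min\{1,W\}.$$

By (5.7), this completes Theorem 1.1(iii).

For the integral bound, put $p=0.48$. Select each tree $T$ independently with probability $1-\mathrm e^{-pw_T}$. The selected trees, together with $r$, form a connected graph. Buy a spanning tree of this graph and mark all its vertices. Split each $T$ into subtrees with one marked vertex each, as in Lemma 5.1. This is a facility location solution, and it rents no edge of a selected tree.

An edge of load $W$ has expected cost at most $c_e(1-\mathrm e^{-pW}+W\mathrm e^{-pW})$. For $W\le1$, this is at most $(1+p)Wc_e$. For $W\ge1$, it equals

$$c_e\big(1+(W-1)\mathrm e^{-pW}\big)\le c_e\big(1+\mathrm e^{-1-p}/p\big)\le1.48\,c_e .$$

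So $\mathsf{CFL}\le1.48\,\mathsf{OPT}$ for instances with a common sink.

### 5.4 Rent-or-Buy

Now each group is a pair, joined by a simple path $P_k\subseteq E_0\cup E_k$. For $\theta\in[0,1]$, define the *value* of an edge set $I$ as $c(I\cap E_0)-\theta\,c(I)$. Let $I_k(\theta)$ be a subpath of $P_k$ of maximum value, where a single vertex counts as a subpath.

**Lemma 5.4** *For $\theta>0$, there is a forest of cost at most $B/\theta$ that connects the two ends of every $I_k(\theta)$.*

PROOF. Every prefix and every suffix of $I_k=I_k(\theta)$ has nonnegative value, since otherwise deleting it would improve $I_k$.

Start a tree $C$ at a vertex of some unprocessed $I_k$. While an unprocessed path $I_k$ meets $C$, process it by adding two subpaths to $C$: its prefix up to its first vertex in $C$, and its suffix from its last vertex in $C$. The added edges are new, their total value is nonnegative, and $C$ remains a tree. Both ends of $I_k$ now lie in $C$.

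When no unprocessed path meets $C$, start another tree, and continue until all paths are processed. The resulting trees are vertex-disjoint. Their union $F$ has nonnegative value, so $\theta\,c(F)\le c(F\cap E_0)\le B$. □

Buy this forest. Assign the two demands of pair $k$ to the corresponding ends of $I_k(\theta)$, and rent the rest of $P_k$. This gives

$$\mathsf{CFL}\le\frac B\theta+\sum_kw_k\big(c(P_k)-c(I_k(\theta))\big). \tag{5.8}$$

The value of $I_k(\theta)$ is a maximum of finitely many linear functions of $\theta$. Its derivative is $-c(I_k(\theta))$ at all but finitely many points. It equals $c(P_k\cap E_0)$ at $\theta=0$ and vanishes at $\theta=1$. Therefore

$$\int_0^1\big(c(P_k)-c(I_k(\theta))\big)\,d\theta=c(P_k\setminus E_0)\le c(E_k).$$

The integrand is nonnegative, and $\int_{1/\mathrm e}^1d\theta/\theta=1$. So integrating (5.8) over $[1/\mathrm e,1]$ gives

$$(1-1/\mathrm e)\,\mathsf{CFL}\le B+R.$$

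Since $\mathsf{LP}\le\mathsf{CFL}$, this completes Theorems 1.1 and 1.2. □

## 6. THE COST OF ROUNDING

We now prove Theorem 1.4. The *cut relaxation* minimizes $c(z)+\sum_kw_kc(f^k)$ over nonnegative vectors, subject to $(z+f^k)(\delta(U))\ge1$ whenever $U$ separates a pair of $D_k$. Our example combines the familiar gaps for spanning tree and vertex cover on a complete graph.

Take a complete graph with unit lengths on $n$ *hubs* and a root $r$. Fix $a\in\{1,2\}$. Between every two hubs $u,v$, add $a$ further *private paths*, each with $n$ edges of length $1/n$. The group $D_{uv}$ pairs $r$ with every vertex of these paths, including $u$ and $v$. Each group has weight $w=2/(n-1)$, so the total weight is $n$.

### 6.1 The Integral Cost

**Lemma 6.1** $\mathsf{OPT}\ge(a+3/4-o(1))\,n$.

PROOF. Fix an optimal solution. Let $d(u)$ be the distance from hub $u$ to $r$ when bought edges have length zero. Let $N(\tau)$ be the number of hubs with $d(u)>\tau$.

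Take a shortest-path tree toward $r$ for these lengths. Each hub $u$ reaches the next hub, or the root, along a unit edge or a private path. The bought part of this edge or path has length at least $1-d(u)$. Different hubs use different such edges or paths. Hence

$$B\ge\sum_u(1-d(u))_+=\int_0^1(n-N(\tau))\,d\tau .$$

Now consider the group $D_{uv}$. On each of its private paths, all but at most one edge must be bought or rented by it. It also needs a path from $r$ to $\{u,v\}$ that uses none of these edges, and the rented length of that path is at least $\min\{d(u),d(v)\}$. The private paths of different groups are edge-disjoint, so

$$R\ge a(n-1)-wB+w\int_0^1\binom{N(\tau)}2d\tau .$$

We have $w\binom N2\ge N^2/n-1$ and $n-N+N^2/n\ge3n/4$. Adding the bounds on $B$ and $R$ gives

$$(1+w)\,\mathsf{OPT}\ge a(n-1)+3n/4-1.\qquad\square$$

### 6.2 The Fractional Cost

Set $z_e=1/(2(n-1))$ on the unit edges between hubs, $z_e=1/n$ on the edges at $r$, and $z_e=0$ elsewhere. Then $c(z)=n/4+1$. If $U$ avoids $r$ and contains $b$ hubs, then

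$$z(\delta(U))=\frac{b(n-b)}{2(n-1)}+\frac bn\ \ge\ \min\{1,b/2\}. \tag{6.9}$$

The inequality is immediate for $b\in\{0,1,2,n\}$, and follows for the other values by concavity.

**The facility location LP.** Take $a=2$, so that the private paths of $D_k=D_{uv}$ form a cycle of length 2. Assign each demand on this cycle half to $u$ and half to $v$, and assign $r$ to itself. Put $f^{k,u}_e=f^{k,v}_e=1/4$ on the cycle, and set all other rental variables to zero.

A cut separating two vertices of the cycle contains at least two of its edges, which gives (2.3). Inequality (6.9) gives (2.4). Each group has fractional rental length 1, so $\mathsf{LP}\le5n/4+1$. By Lemma 6.1,

$$\mathsf{OPT}/\mathsf{LP}\ge11/5-o(1).$$

**The cut relaxation.** Take $a=1$, and put $f^k_e=1/2$ on the private path of $D_k=D_{uv}$. Consider a set $U$ that avoids $r$ and meets this path.

- If $U$ contains both $u$ and $v$, then $z$ supplies one unit across the cut.
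- If it contains exactly one of them, then $z$ and $f^k$ each supply at least $1/2$.
- If it contains neither, then the path crosses the cut at least twice, and $f^k$ supplies one unit.

So the solution is feasible. Its cost is $3n/4+1$, and Lemma 6.1 gives a gap of at least $7/3-o(1)$. This proves Theorem 1.4. □
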